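# Forester: Optimal Differentially Private Facility Location through Heavy Hitter Detection in Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

In private facility location with super-set output, an algorithm publishes a facility for every location of an $n$-point metric space and pays only for the facilities that clients use. The best known $\varepsilon$-DP algorithm has approximation ratio $O(\log n/\sqrt\varepsilon)$, while for constant $\varepsilon$ the best known lower bound is about $\sqrt{\log n}$. We close this gap with Forester, a polynomial-time $\varepsilon$-DP algorithm with ratio $O(\sqrt{\log n/\varepsilon})$ for arbitrary metrics and opening costs. Forester replaces the single tree embedding of earlier work by a forest of deep random trees. It locates populated nodes with the overlapping binary search recently introduced for private random forests, and then refines the result by propagating marks between trees. We also prove a lower bound, which together with our analysis determines the optimal ratio up to a constant factor for every $\varepsilon$ between $n^{-\Omega(1)}$ and $1$.

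## 1 Introduction

Facility location asks where to open facilities so as to minimize the opening costs plus the distances traveled by clients. It models the placement of clinics, warehouses and servers. The map and the costs are usually public, but the locations of the clients are sensitive. This makes it a natural problem for differential privacy (DP) [DMNS06].

Gupta et al. [GLM+10] showed that a private algorithm that publishes the exact set of open facilities has approximation ratio $\Omega(\sqrt n)$ on $n$-point metrics. They therefore proposed the *super-set output* setting. The algorithm publishes candidate facilities and a rule telling each location where to go, and a candidate is paid for only if some client uses it. Esencayi et al. [EGLW19] obtained the ratio $O(\log n/\varepsilon)$ in this setting, and Cohen-Addad et al. [CEF+22] improved it to $O(\log n/\sqrt\varepsilon)$. The known lower bounds are $\Omega(1/\sqrt\varepsilon)$ [EGLW19] and $\tilde\Omega(\min\{\log n,\sqrt{\log n/\varepsilon}\})$, due to Manurangsi [Man24]. To our knowledge, the optimal ratio has remained open even for $\varepsilon=1$.

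All of these algorithms first embed the metric into one random tree [FRT04], which loses a factor $\log n$ before any noise is added. A forest can do better: about $n^{O(1/t)}\log n$ trees suffice to give every point a tree that preserves its distances up to a factor $t$ [MN07]. However, a client now contributes to every tree, and each tree can have height $n$. Adding noise to all node counts destroys the gain.

**Contributions.** We determine the optimal ratio. Let $L=\ln n$ and $\eta=\min\{\ln(e/\varepsilon),L\}$, and define

$$
A(n,\varepsilon)=
\begin{cases}
A_1:=\sqrt{L/\varepsilon} & \text{if } \varepsilon L\ge\eta^2,\\[2pt]
A_2:=\big(L^2/(\varepsilon\eta)\big)^{1/3} & \text{if } 1/\eta\le\varepsilon L<\eta^2,\\[2pt]
A_3:=\sqrt{L/(\varepsilon\eta)} & \text{if } \varepsilon L<1/\eta.
\end{cases}
$$

This quantity never exceeds $\sqrt{\ln n/\varepsilon}$. Our algorithm, Forester, is $\varepsilon$-DP and has ratio $O(A(n,\varepsilon))$ (Theorem 8). For $\varepsilon\ge n^{-\Omega(1)}$, every $\varepsilon$-DP algorithm has worst-case ratio $\Omega(A(n,\varepsilon))$, whatever its running time (Theorem 9). In particular, the answer for constant $\varepsilon$ is $\Theta(\sqrt{\log n})$.

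Our starting point is the Lumberjack algorithm of Lebeda, Erb, Cebere and Bellet [LECB26]. It grows deep trees without looking at the data, then finds their heavy nodes by binary searches that share answers through monotonicity. A record takes part in only logarithmically many tests per tree. We show that the statement "this node has enough clients to pay for a facility" can be made monotone, so the same search applies to metric trees. It serves all but a bounded number of the clients of each optimal facility.

A second stage serves the remaining clients at a cost logarithmic in their number. There, a positive answer in one tree removes locations from later tests in *all* trees. The required count then grows only with the logarithm of the size of the forest.

## 2 Preliminaries

**Problem setup.** The public input is a metric space $(V,d)$ with $2\le|V|\le n$, where $n\ge3$, and opening costs $f_i\ge0$ for $i\in V$. The dataset $D$ is a finite multiset of clients located in $V$. An algorithm outputs a map $\psi:V\to V$, whose cost is

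$$\mathrm{cost}_D(\psi)=\sum_{i\in\psi(D)}f_i+\sum_{x\in D}d(x,\psi(x)).$$

Each facility appears once in the first sum. Let $\mathrm{OPT}$ be the minimum cost. The algorithm has ratio $\alpha$ if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ for every $D$.

For the analysis we fix an optimal solution. A *star* $(u,X)$ is one of its facilities $u$ together with the clients $X$ that it serves. We write $\rho_x=d(x,u)$ for $x\in X$ and $c(X)=f_u+\sum_{x\in X}\rho_x$, so that $\mathrm{OPT}=\sum c(X)$. The closed ball of radius $r$ around $u$ is $B(u,r)$.

**Differential privacy.** Two datasets are neighbors if one is obtained by adding a client to the other.

**Definition** ([DMNS06]). A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]$ for all neighbors $D,D'$ and all events $E$.

Privacy parameters add under adaptive composition and are preserved by post-processing. We assume $0<\varepsilon\le1$.

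**Random trees.** We use the construction of [CKR05, MN07]. Let $s_l=8^{-l}\operatorname{diam}(V)$. For each $l\ge1$, independently draw a uniform radius $R_l\in[s_l/4,s_l/2]$ and a uniform ordering of $V$. Assign each point to the first point of the ordering within distance $R_l$, and call the resulting partition $Q_l$. Let $P_0=\{V\}$, and let $P_l$ be the common refinement of $Q_1,\dots,Q_l$. Its parts have diameter at most $s_l$, so they eventually become singletons.

The distinct parts form a tree under inclusion. It has fewer than $2n$ nodes, and at most $n$ on any root-to-leaf path. For a node $C$, we write $\Delta(C)$ for its diameter and $C^+$ for its parent. A point $u$ is *$t$-padded* if

$$\Delta(C^+)\le t\cdot d(u,v)\qquad\text{for every non-root node }C\ni u\text{ and every }v\notin C.$$

**Lemma 1** ([MN07]). *For $t\ge64$, each point is $t$-padded with probability at least $n^{-64/t}$.*

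Our *forest* consists of $m=\lceil n^{64/t}\ln(2n)\rceil$ independent trees $T_1,\dots,T_m$. We redraw it until every point $u$ is padded in some tree, and we let $a(u)$ be the index of the first such tree. An attempt succeeds with probability at least $1/2$, so redrawing at most doubles the expectation of a nonnegative function of the forest. By Jensen's inequality,

$$\mathbb E\ln a(u)\le128L/t.\tag{1}$$

**Prices and cuts.** For $\theta\ge1$, let

$$G_\theta(v)=\min_{i\in V}\big(f_i/\theta+d(v,i)\big),\qquad G_\theta(C)=\min_{v\in C}G_\theta(v).$$

This is the price of serving a client at $v$ when $\theta$ clients share the opening cost. The function $G_\theta$ is 1-Lipschitz and nonincreasing in $\theta$, and $G_\theta\le2G_{2\theta}$.

The *$\theta$-cut* of a tree consists of its maximal nodes with $\Delta(C)\le G_\theta(C)$. We call these nodes *cells*. They partition $V$, because every leaf satisfies the inequality. Let $i_\theta(C)$ be a facility attaining $G_\theta(C)$.

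**Lemma 2.** *Let $C$ be a cell of the $\theta$-cut.*

*(a) The facility $i_\theta(C)$ costs at most $\theta G_\theta(C)$ and lies within distance $2G_\theta(v)$ of each $v\in C$.*

*(b) If $u\in C$ is $t$-padded, then $B(u,G_\theta(u)/(2t))\subseteq C$.*

**Lemma 3.** *Let $W$ be the sum of $\theta G_\theta(C)$ over the cells that contain a client in the $\theta$-cut of a random tree. For every $M\ge2$,*

$$\mathbb E W=O\big(M+\theta+\theta L/\ln M\big)\cdot\mathrm{OPT}.$$

The proofs of Lemmas 1 to 7 appear in Appendix A.

## 3 Related Work

**Private facility location.** The algorithms of [GLM+10, EGLW19, CEF+22] compare noisy subtree counts with opening costs in a single tree. On hierarchically well-separated trees, the optimal ratio is $\Theta(1/\sqrt\varepsilon)$ [EGLW19, CEF+22]. Manurangsi [Man24] gave the first lower bound that grows with $n$. Up to lower-order factors, it already covers the first case of $A(n,\varepsilon)$. Our lower bound builds on its combination of high-girth graphs and group privacy, and adds instances with two groups of clients for the other two cases.

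*Remark.* The super-set setting is sometimes described by saying that each client uses the nearest published facility. In the earlier algorithms for general metrics, this choice is made in the published tree, so they output a map $\psi$ as we do. Our lower bound covers every connection rule. Our algorithm need not send a client to the published facility nearest in $d$.

**Private heavy hitters in trees.** The search in Algorithm 1, Lemma 4, and the use of monotonicity to bound the error of unqueried nodes are due to [LECB26]. Bao et al. [BCXY26] improve the dependence on the height under approximate DP. We use the original search because its worst-case bound on the number of tests also gives pure DP.

**Private covering.** Charging a record only until it is covered goes back to the set cover algorithm of [GLM+10]; see also [KMS21, CL23]. Jones et al. [JNN21] use private covering at several scales for clustering. Ghazi, Kumar and Manurangsi [GKM24] showed that subsampling turns the one-sided guarantee of such procedures into pure DP, and Lemma 6(a) follows their argument.

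We also use two non-private ideas. The greedy selection of disjoint neighborhoods comes from Mettu and Plaxton [MP03], and Lemma 3 is in the spirit of sparse partitions [Fil20].

## 4 Private Heavy Hitters Algorithms for Metric Forests

**Baseline.** Suppose we add Laplace noise to every node count in the forest. A client affects up to $mn$ counts, so we detect only groups of more than $mn/\varepsilon$ clients. Our second stage loses the logarithm of this threshold in the approximation ratio, which would bring back the factor $\log n$. The search below reduces the sensitivity to $O(m\log n)$, whose logarithm is $O(L/t+\log(2L))$.

### 4.1 Binary Search for Large Groups

**High-level presentation of the approach.** The *halo* of a node is $H(C)=\{v:d(v,C)\le\Delta(C)\}$. Let $i(C)$ be a cheapest facility in the halo, and let $f(C)$ be its cost. Writing $\#C$ for the number of clients in $C$, define

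$$\sigma(C)=\min\{\Delta(C^+),\ d(C,V\setminus H(C))\},\qquad q(C)=\#C-\frac{f(C)}{\sigma(C)}.$$

The distance to an empty set is $\infty$, and we set $\sigma(V)=\infty$. If $q(C)\ge0$, then any solution either opens a facility in the halo or spends at least $f(C)$ on connecting the clients in $C$.

The score $q$ is monotone along the tree. Indeed, $H(C)\subseteq H(C^+)$ and $0<\sigma(C)\le\Delta(C^+)\le\sigma(C^+)$, so $q(C)\le q(C^+)$. We can therefore run the Lumberjack search on $q$. Set

$$\beta=\frac{2m(1+\lfloor\log_2n\rfloor)}{\varepsilon},\qquad\Gamma=\beta\ln(4n^2m\beta).$$

> **Algorithm 1: FindOffers**
>
> 1. Draw independent Laplace noise $Z_C$ of scale $\beta$ for every node of every tree.
> 2. In each tree, run Search$(\{0,\dots,n-1\})$. For a nonempty interval $I$ of depths, Search$(I)$ does the following.
>    - Test each unmarked node $C$ at the median depth of $I$. If $q(C)+Z_C\ge\Gamma$, mark $C$ and its ancestors *Heavy*. Otherwise mark $C$ and its descendants *Light*.
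>    - Remove the median from $I$ and recurse on the remaining intervals on its two sides.
> 3. Scan the Heavy nodes of all trees by nondecreasing diameter. *Keep* a node if its halo is disjoint from the halos of the nodes already kept.
> 4. For each $v\in V$, let $o(v)$ be the minimum of $d(v,i(C))+\Delta(C)$ over kept nodes, or $\infty$ if there are none. *Offer* to $v$ the facility $i(C)$ of a minimizing node.

**Technical details and analysis.** One answer settles half of the unresolved part of a path, which gives the following bound.

**Lemma 4** ([LECB26]). *Search tests at most $1+\lfloor\log_2n\rfloor$ nodes on any root-to-leaf path.*

Disjoint halos let us charge the offered facilities to disjoint parts of the optimal cost. Padding shows that the offers are good for most clients.

**Lemma 5.** *For every fixed forest, Algorithm 1 is $(\varepsilon/2)$-DP. Moreover, there is a random variable $Y\ge0$ with $\mathbb EY\le1/(2n)$ such that the following hold.*

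*(a) The facilities offered to the clients $x$ with $o(x)\le G_1(x)$ cost at most $(1+2nY)\,\mathrm{OPT}$ in total.*

*(b) Every star $(u,X)$ has a subset $X^\circ$ of at most $2\Gamma+Y+1$ clients such that $\sum_{x\in X\setminus X^\circ}o(x)\le12t\cdot c(X)$.*

### 4.2 Propagating Marks between Trees

The clients in $X^\circ$ are too few to be detected after composition over $m$ trees. The next procedure avoids this composition by ensuring that each client is counted in at most one positive test in the whole forest. Let $w_a=1/(a(a+1))$, so that $\sum_aw_a\le1$.

> **Algorithm 2: Cover**$(U,\theta,p,\tau)$
>
> The input is a public set $U\subseteq V$ of *active* locations, a value $\theta\ge1$, a rate $0<p\le1/2$ and a threshold $\tau\ge0$.
>
> 1. Form a sample $S$ by including each client independently with probability $p$.
> 2. For $a=1,\dots,m$ and each cell $C$ of the $\theta$-cut of $T_a$:
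>    - Let $z$ be the number of clients of $S$ located in $C\cap U$, and let $\lambda=w_a2^{z-\tau}$.
>    - With probability $1-e^{-\lambda}$, *select* $C$: set $\psi(v)=i_\theta(C)$ for all $v\in C\cap U$, and remove these locations from $U$.

We call a client active if its location is active.

**Lemma 6.** *Algorithm 2 has the following properties.*

*(a) The list of selected cells is $2p$-DP.*

*(b) Condition on all answers preceding the test of a cell $C$ of $T_a$. If $C$ contains $N$ active clients of $D$ at that time, then it is selected with probability at most $w_a2^{-\tau}e^{pN}$.*

*(c) Let $X$ be a fixed set of initially active clients in one cell of $T_a$. The expected number of them that remain active at the end is at most*

$$\frac{|X|}4+\frac{\tau+\log_2(1/w_a)+1}{p}.$$

The first term in (c) accounts for adaptivity: earlier answers make the surviving clients less likely to belong to the sample. We handle it by repeating the procedure with fresh samples. Prices at most double between repetitions, so a factor of $1/4$ is enough.

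## 5 Forester: Our Differentially Private Facility Location Method

The algorithm has parameters $t\ge64$ and $\theta_0\ge1$. Put

$$J=\lceil\log_2\Gamma\rceil,\qquad\theta_j=2^j\theta_0,\qquad p_j=\frac{\varepsilon}{10}\,2^{-j/2},\qquad\tau_j=2p_j\theta_j+2j.$$

Prices rise as $j$ decreases. A location accepts its offer once the current price reaches it.

> **Algorithm 3: Forester**
>
> 1. Draw the forest, run FindOffers, and set $U=V$.
> 2. For phases $j=J,J-1,\dots,0$:
>    - *Offer step.* Assign each $v\in U$ with $o(v)\le G_{\theta_j}(v)$ to its offered facility, and remove it from $U$.
>    - *Cell step.* If $j\ge1$, run Cover$(U,\theta_j,p_j,\tau_j)$. If $j=0$, select every cell of the $\theta_0$-cut of $T_1$.
> 3. Return $\psi$.

**Accounting for the cost.** Define $\mathrm{fee}(v)=o(v)$ if $v$ accepts an offer, and $\mathrm{fee}(v)=G_{\theta_j}(v)$ if it is assigned in the cell step of phase $j$. The construction and Lemma 2(a) give three facts.

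- Every $v$ satisfies $\mathrm{fee}(v)\le o(v)$ and $d(v,\psi(v))\le2\,\mathrm{fee}(v)$.
- If $v$ is assigned in phase $j$, then $\mathrm{fee}(v)\le G_{\theta_j}(v)$.
- If $v$ is active when the cell step of phase $j$ starts, then $\mathrm{fee}(v)\ge G_{\theta_j}(v)$.

Let $\mathrm{Fee}=\sum_{x\in D}\mathrm{fee}(x)$.

**Lemma 7.** *We have $\mathbb E\,\mathrm{Fee}=O(F)\cdot\mathrm{OPT}$, where*

$$F=t+J+\frac{1+L/t}{\varepsilon\theta_0}.$$

We can now prove our main result. As usual, we assume unit-cost arithmetic and sampling.

**Theorem 8.** *For all $n\ge3$ and $0<\varepsilon\le1$, there are parameters for which Forester is $\varepsilon$-DP, runs in expected polynomial time, and has approximation ratio $O(A(n,\varepsilon))$.*

*Proof.* The forest is independent of the data. By Lemmas 5 and 6(a), the privacy parameter is at most $\varepsilon/2+\sum_{j\ge1}2p_j\le\varepsilon$. The running time is polynomial because $m\le\lceil n\ln(2n)\rceil$ and

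$$J=O\big(L/t+\ln(2L)+\ln(1/\varepsilon)\big).\tag{2}$$

The connection cost is at most $2\,\mathrm{Fee}$. Since $G_{\theta_j}\le G_1$, Lemma 5(a) bounds the expected cost of the offered facilities in use by $2\,\mathrm{OPT}$.

Call a selection in phase $j\ge1$ *justified* if the cell has at least $\theta_j$ active clients at that time. By Lemma 2(a), the fees of these clients pay for the facility of the cell. Justified selections therefore cost at most $\mathrm{Fee}$ in total.

For the other selections, consider the cells in the $\theta_j$-cut of $T_a$ that contain an active client when the cell step of phase $j$ starts. Let $W_{a,j}$ be the sum of $\theta_jG_{\theta_j}(C)$ over these cells. Given the history before that step, Lemma 6(b) bounds the probability of an unjustified selection of any one of them by

$$w_a2^{-\tau_j}e^{p_j\theta_j}\le w_a4^{-j}.$$

Hence the remaining opening cost has expectation at most

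$$\mathbb EW_{1,0}+\sum_{j\ge1}\sum_aw_a4^{-j}\,\mathbb EW_{a,j}.$$

We have two bounds on these terms. The third fact above gives $W_{a,j}\le\theta_j\,\mathrm{Fee}$. Lemma 3 gives $\mathbb EW_{a,j}=O(M+\theta_j+\theta_jL/\ln M)\cdot\mathrm{OPT}$. Each bound is at most $2^j$ times its value at $j=0$. For every $M\ge2$, the ratio is therefore

$$O\Big(F+\min\big\{\theta_0F,\ M+\theta_0(1+L/\ln M)\big\}\Big).\tag{3}$$

It remains to choose the parameters. If $\varepsilon L\ge\eta^2$, take $t=64A_1$ and $\theta_0=1$. Here $1/\varepsilon\le A_1$, so (2) gives $F=O(A_1)$. Thus (3) is $O(A_1)$.

If $\varepsilon L<\eta^2$, take

$$t=64A_2,\qquad\theta_0=(A_2+A_3)\,\eta/L,\qquad M=2e^{\eta/2}.$$

This is allowed because $A_2\eta/L=(\eta^2/(\varepsilon L))^{1/3}>1$. From $\varepsilon\eta\le1$ and $\eta\le L$ we get $A_2\ge L^{2/3}$ and $A_3\ge\varepsilon^{-1/2}$. It follows that $J$ and $M$ are $O(A_2+A_3)$. Finally,

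$$\frac{1+L/t}{\varepsilon\theta_0}\le\frac{A_3^2+A_2^2}{A_2+A_3}\le A_2+A_3,\qquad\theta_0\Big(1+\frac L{\ln M}\Big)\le3(A_2+A_3).$$

So (3) is $O(A_2+A_3)$. This proves the theorem, since $A_2\ge A_3$ exactly when $\varepsilon L\ge1/\eta$. ∎

**Comparison with prior work.** Table 1 gives the bounds for representative budgets. Its last three rows assume $n\to\infty$, and $c>0$ is a sufficiently small constant.

| $\varepsilon$ | Upper bound [CEF+22] | Lower bound [EGLW19, Man24] | Optimal ratio (this work) |
|---|---|---|---|
| $1$ | $O(L)$ | $\tilde\Omega(\sqrt L)$ | $\Theta(\sqrt L)$ |
| $1/L$ | $O(L^{3/2})$ | $\tilde\Omega(L)$ | $\Theta(L/(\ln L)^{1/3})$ |
| $1/L^2$ | $O(L^2)$ | $\Omega(L)$ | $\Theta(L^{3/2}/\sqrt{\ln L})$ |
| $n^{-c}$ | $O(n^{c/2}L)$ | $\Omega(n^{c/2})$ | $\Theta(n^{c/2})$ |

*Table 1: Approximation ratios under $\varepsilon$-DP, with $L=\ln n$.*

### 5.1 Lower Bound for General Metrics

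All three cases of Theorem 8 are optimal.

**Theorem 9.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $n^{-c}\le\varepsilon\le1$. Suppose that every metric on at most $n$ points, with any uniform opening cost, admits an $\varepsilon$-DP algorithm of ratio $\alpha$. Then $\alpha=\Omega(A(n,\varepsilon))$.*

The hard instances are expanders of high girth. A tightly packed group of clients requires short connections, whereas a scattered group can share facilities only through long connections. A map chosen without seeing the data rarely meets both demands. Group privacy transfers this limitation to private algorithms. The proof is in Appendix B.

## 6 Conclusion

We have determined the optimal approximation ratio of facility location with super-set output under pure DP. The factor $\log n$ in earlier algorithms came from committing to one tree. A forest avoids it, provided that answers are shared along paths and between trees.

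We have not optimized constants or evaluated Forester empirically. It remains open whether the same ratio is possible when clients must use the nearest published facility in the original metric, and how much approximate DP can help.

## A Missing Proofs from Main Body

We begin with a calculation used in Lemmas 1 and 3. Fix $u\in V$, $l\ge1$ and $0\le\rho\le s_l/8$. Let

$$N_\pm=|B(u,R_l\pm\rho)|,\qquad\phi_l(\rho)=N_+/N_-.$$

Only centers in the larger ball can capture a point of $B(u,\rho)$. The first center in the smaller ball captures all of its remaining points. Given $R_l$, it follows that

- $B(u,\rho)$ lies in one part of $Q_l$ with probability at least $1/\phi_l(\rho)$;
- the expected number of parts of $Q_l$ meeting $B(u,\rho)$ is at most $1+\frac{N_+-N_-}{N_-+1}\le\phi_l(\rho)$.

Put $h(r)=\ln|B(u,r)|$. Since $h$ is nondecreasing,

$$\mathbb E\ln\phi_l(\rho)=\frac4{s_l}\left(\int_{s_l/2-\rho}^{s_l/2+\rho}h-\int_{s_l/4-\rho}^{s_l/4+\rho}h\right)\le\frac{8\rho}{s_l}\big(h(s_l)-h(s_{l+1})\big).\tag{4}$$

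The differences $h(s_l)-h(s_{l+1})$ sum to at most $L$.

**Proof of Lemma 1.** At level $l$, use the radius $s_{l-1}/t\le s_l/8$. By independence, Jensen's inequality and (4), with probability at least $e^{-64L/t}$ no $Q_l$ splits $B(u,s_{l-1}/t)$.

Assume this event, and let $C\ni u$ be a non-root node that first appears in $P_l$. Then $C^+$ is a part of $P_{l-1}$, so $\Delta(C^+)\le s_{l-1}$. None of $Q_1,\dots,Q_l$ splits $B(u,s_{l-1}/t)$, so this ball lies in $C$. ∎

**Proof of Lemma 2.** Some $v_0\in C$ satisfies $f_i/\theta+d(v_0,i)=G_\theta(C)$ for $i=i_\theta(C)$. This bounds $f_i$, and for $v\in C$ it gives $d(v,i)\le\Delta(C)+G_\theta(C)\le2G_\theta(v)$.

Part (b) is trivial for the root. Otherwise, maximality of $C$ gives $G_\theta(u)\le G_\theta(C^+)+\Delta(C^+)<2\Delta(C^+)$. Every $v\notin C$ then has $d(u,v)\ge\Delta(C^+)/t>G_\theta(u)/(2t)$. ∎

**Proof of Lemma 3.** We bound the contribution of the cells meeting one star $(u,X)$. Let $g=G_\theta(u)\le f_u/\theta$. If $\rho_x\ge g/256$, the cell of $x$ contributes at most $\theta(g+\rho_x)\le257\theta\rho_x$. Call the other clients *near*. We may assume $g>0$, since otherwise there are none. The cell of a near client contributes at most $2\theta g\le2f_u$.

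Let $l^*$ be the least $l\ge0$ with $s_l\le g/4$. A part of $P_{l^*}$ containing a near client has diameter at most $g/4$, and $G_\theta\ge g-g/256-g/4\ge g/4$ on it. Such a part is therefore contained in one cell of the cut.

For $1\le l\le l^*$ we have $s_l>g/32$, so (4) applies whenever $\rho<g/256$. The function $\Phi(\rho)=\prod_{l=1}^{l^*}\phi_l(\rho)$ is nondecreasing, is determined by the radii, and satisfies $\mathbb E\ln\Phi(\rho)\le256\rho L/g$.

Condition on the radii. The near clients with $\Phi(\rho_x)\le M$ lie in a ball $B(u,\rho)$ with $\Phi(\rho)\le M$. The orderings are independent, so this ball meets at most $M$ parts of $P_{l^*}$ in expectation. These clients contribute at most $2Mf_u$ in expectation.

By Markov's inequality, a near client has $\Phi(\rho_x)>M$ with probability at most $256\rho_xL/(g\ln M)$. This event adds at most $512\,\theta\rho_xL/\ln M$ in expectation. Summing over clients and stars proves the lemma. ∎

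**Proof of Lemma 4.** Only unmarked nodes are tested, so marks never conflict. Fix a path and consider the moment after Search$(I)$ has processed the median depth. If the path's node at that depth is Heavy, all its shallower nodes are marked. If that node is Light or does not exist, the path has no unmarked deeper node.

Thus at most one of the two recursive calls tests a node on the path, and its interval has at most $\lfloor|I|/2\rfloor$ depths. The bound follows by induction. ∎

**Proof of Lemma 5.** A sequence of answers determines which nodes are tested. By Lemma 4, adding a client affects at most $m(1+\lfloor\log_2n\rfloor)$ of these tests. It changes the probability of each affected answer by a factor of at most $e^{1/\beta}$. This proves privacy.

Let $Y=\max_C(|Z_C|-\Gamma)_+$. Then $\mathbb EY\le2nm\beta e^{-\Gamma/\beta}=1/(2n)$. Every node is eventually marked, and monotonicity of $q$ gives

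$$q(C)\ge-Y\ \text{ if $C$ is Heavy},\qquad q(C)\le2\Gamma+Y\ \text{ if $C$ is Light}.\tag{5}$$

*(a)* Let $C$ be a kept node that attains $o(x)\le G_1(x)$ for some client $x$. If $H(C)$ contains a facility of the optimal solution, that facility costs at least $f(C)$.

Otherwise, every client $y$ in $C$ has $\rho_y\ge\sigma(C)$. The optimal facility of $x$ also lies outside the halo, so

$$\sigma(C)\le\Delta(C)+d(i(C),x)+\rho_x\le G_1(x)+\rho_x\le2\,\mathrm{OPT}.$$

By (5),

$$f(C)\le\sigma(C)(\#C+Y)\le\sum_{y\in D\text{ in }C}\rho_y+2Y\cdot\mathrm{OPT}.$$

Kept nodes have disjoint halos, and so there are at most $n$ of them. Summing proves (a).

*(b)* Work in the tree $T_{a(u)}$. If its root is Light, then $|D|\le2\Gamma+Y$ and we take $X^\circ=X$. Otherwise, let $C$ be the lowest Heavy node containing $u$.

Some kept node $C'$ has $\Delta(C')\le\Delta(C)$ and a halo that meets $H(C)$. A common point of the halos is within $2\Delta(C)$ of $u$ and within $3\Delta(C')$ of $i(C')$. Hence

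$$o(x)\le\rho_x+6\Delta(C)\qquad\text{for all }x\in X.$$

If $C$ is a leaf, take $X^\circ=\emptyset$. Otherwise, let $C^-$ be the Light child containing $u$. By padding, clients outside $C^-$ satisfy $\Delta(C)\le t\rho_x$. Also, every $v\notin H(C^-)$ satisfies

$$\Delta(C)/t\le d(u,v)\le\Delta(C^-)+d(C^-,v)\le2d(C^-,v).$$

Thus $\sigma(C^-)\ge\Delta(C)/(2t)$. Since $f(C^-)\le f_u$, (5) gives $\#C^-\le2tf_u/\Delta(C)+2\Gamma+Y$.

Let $X^\circ$ consist of $\lceil2\Gamma+Y\rceil$ clients of $X$ in $C^-$, or all of them if there are fewer. At most $2tf_u/\Delta(C)$ others lie in $C^-$. Therefore

$$\sum_{x\in X\setminus X^\circ}o(x)\le(1+6t)\sum_{x\in X}\rho_x+12tf_u\le12t\cdot c(X).\qquad∎$$

**Proof of Lemma 6.** Write $\Pr_S$ for probabilities with the sample fixed to $S$. Fix a sequence of answers, which determines the active set at each test. Adding a client $x$ to $S$ doubles $\lambda$ in the tests whose cell contains $x$ while $x$ is active, and changes no other test.

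*(a)* Doubling $\lambda$ decreases the probability of a negative answer and at most doubles that of a positive answer. At most one affected answer is positive. Hence $\Pr_{S+x}[E]\le2\Pr_S[E]$ for every event $E$.

A new client is sampled with probability $p$. Adding it to $D$ therefore multiplies the probability of $E$ by a factor in $[1-p,1+p]\subseteq[e^{-2p},e^{2p}]$.

*(b)* The $N$ clients have so far taken part only in negative tests. After fixing the sampling indicators of all other clients, the likelihood of the preceding answers is thus a nonincreasing function of their $N$ indicators. The function $2^z$ is nondecreasing in the same indicators.

Harris's inequality states that a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance. So the expectation of $2^z$ given the preceding answers is at most $(1+p)^N\le e^{pN}$. The claim follows from $1-e^{-\lambda}\le\lambda$.

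*(c)* Let $\tau'=\tau+\log_2(1/w_a)$. If the cell containing $X$ is selected, no client of $X$ survives. Otherwise, at most $z$ sampled clients of $X$ survive, where $z$ is the count in that test. The expected number of sampled survivors is therefore at most

$$\sup_{z\ge0}\ z\exp(-2^{z-\tau'})\le\tau'+1.\tag{6}$$

Now fix $x\in X$ and a sample $S$ that omits $x$. Let $E_x$ be the event that $x$ survives. Let $\Lambda$ be the sum of $\lambda$ over the tests whose cell contains $x$ while it is active. The survival indicator times the exponential of the running sum is a martingale, so $\mathbb E_S[\mathbf 1_{E_x}e^{\Lambda}]=1$.

Doubling these rates gives $\Pr_{S+x}[E_x]=\mathbb E_S[\mathbf 1_{E_x}e^{-\Lambda}]$. By the Cauchy–Schwarz inequality,

$$\Pr\nolimits_S[E_x]\le\sqrt{\Pr\nolimits_{S+x}[E_x]}\le\tfrac14+\Pr\nolimits_{S+x}[E_x].$$

Averaging over the sample yields $\Pr[E_x]\le\frac14+\frac1p\Pr[E_x\text{ and }x\text{ is sampled}]$. Sum over $x\in X$ and apply (6). ∎

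**Proof of Lemma 7.** Fix a star $(u,X)$, and condition on the forest and the noise of Algorithm 1. Since $\mathrm{fee}\le o$, Lemma 5(b) bounds the fees of $X\setminus X^\circ$ by $12t\cdot c(X)$.

For the other clients, put $g_j=G_{\theta_j}(u)\le f_u/\theta_j$. Then $g_j\le g_{j-1}\le2g_j$. Call $x\in X^\circ$ *eligible* in phase $j$ if $\rho_x\le g_j/(2t)$. An eligible client stays eligible in later phases. Let $e_j$ count the clients that first become eligible in phase $j$. Let $N_j$ count the eligible clients that are active when phase $j$ starts.

A client assigned in phase $j$ has fee at most $g_j+\rho_x$. If it is not yet eligible, this is at most $(2t+1)\rho_x$. Hence

$$\mathbb E\sum_{x\in X^\circ}\mathrm{fee}(x)\le(2t+1)\sum_{x\in X}\rho_x+\Sigma,\qquad\text{where }\Sigma=\sum_{j=0}^Jg_j\,\mathbb EN_j.$$

By Lemma 2(b), all clients eligible in phase $j$ lie in one cell of the $\theta_j$-cut of $T_{a(u)}$. We have $N_J=e_J$, and for $j\ge1$ Lemma 6(c) gives

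$$\mathbb EN_{j-1}\le\tfrac14\mathbb EN_j+\kappa_j+e_{j-1},\qquad\kappa_j=2\theta_j+\frac{2j+1+\log_2(1/w_{a(u)})}{p_j}.$$

Multiply by $g_{j-1}$, use $g_{j-1}\le2g_j$ on the first two terms, and sum over $j$. This gives

$$\Sigma\le\tfrac12\Sigma+2\sum_{j=1}^Jg_j\kappa_j+\sum_{j=0}^Jg_je_j.$$

Since $p_j\theta_j=\varepsilon\theta_02^{j/2}/10$, the first sum satisfies

$$\sum_{j=1}^Jg_j\kappa_j\le f_u\cdot O\Big(J+\frac{1+\ln a(u)}{\varepsilon\theta_0}\Big).$$

A client that first becomes eligible in a phase $j<J$ has $g_j\le2g_{j+1}<4t\rho_x$. Also $\theta_J\ge\Gamma$. The second sum is therefore at most $4t\sum_{x\in X}\rho_x+f_u|X^\circ|/\Gamma$.

Finally, remove the conditioning. We have $\mathbb E|X^\circ|\le2\Gamma+2\le4\Gamma$, and (1) bounds $\mathbb E\ln a(u)$. Summing over stars proves the lemma. ∎

## B Proof of Lower Bound (Theorem 9)

Throughout this appendix, $p$ and $q$ denote primes. For small $c$ and large $n$, the assumption on $\varepsilon$ gives $\eta=\ln(e/\varepsilon)$. Let $k=\lceil10^6\alpha\rceil$, and note that $\alpha\ge1$.

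**The metric.** We use the following theorem of [LPS88]. For primes $p,q\equiv1\pmod4$ with $q>p^8$, there is a connected $(p+1)$-regular graph of girth at least $2\log_pq$ whose adjacency eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$. It is either bipartite on $q(q^2-1)$ vertices or non-bipartite on half as many. In the second case we take its bipartite double cover, which has the same girth and eigenvalue bounds.

For an instance with $N$ clients, choose primes congruent to $1$ modulo $4$ with

$$10^6e^{\varepsilon N}\le p\le2\cdot10^6e^{\varepsilon N},\qquad n^{1/3}/2\le q\le n^{1/3}.$$

They exist by Bertrand's postulate for this residue class. Let $b=1+\lceil2\ln k/\ln(p/4)\rceil$. Then

$$\ln p=O(1+\varepsilon N),\qquad b\ln p=O(\ln p+\ln k).\tag{7}$$

Each instance below specifies an opening cost $f$ and a radius $r$. In each case we will show that

$$L=O\big((r+b)\ln p\big).\tag{8}$$

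This is immediate if $q\le p^8$ or if the girth is at most $2(r+b)+1$. We therefore assume that neither holds and derive a contradiction. The metric is the shortest-path metric of the graph, whose two sides are $V_0$ and $V_1$.

**Random groups.** To draw a *$(k',b')$-group*, choose a uniform center in $V_{b'\bmod2}$. Then place $k'$ clients at the ends of independent $b'$-step simple random walks from the center. Each client is uniform on $V_0$, and the group can be served at cost at most $f+k'b'$.

For a fixed map $\psi$, call $v\in V_0$ *close* if $d(v,\psi(v))\le r$. Let $\varphi$ be the fraction of vertices of $V_0$ that are close.

**Lemma 10.** *Fix $\psi$.*

*(a) In a $(k,b)$-group, the probability that two close clients share a facility is at most $2/p$.*

*(b) In a $(k',b')$-group with $k'\ge k$ and $b'\ge1$, the fraction of close clients differs from $\varphi$ by more than $1/40$ with probability at most $6400/p+2e^{-k/3200}$.*

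*Proof.* Let $Q$ be the transition matrix of the walk.

*(a)* Let $S_i$ be the set of close vertices assigned to facility $i$. Two given clients both lie in $S_i$ with probability $\|Q^b\mathbf 1_{S_i}\|_2^2/|V_0|$.

All $b$-step walks from $S_i$ stay in $B(i,r+b)$, which induces a tree by the girth assumption. When this tree is rooted at a leaf, every vertex has at most $p$ children. Its adjacency matrix is the parent–child matrix plus its transpose, and so has norm at most $2\sqrt p$. The probability above is thus at most $(4/p)^b|S_i|/|V_0|$. Summing over facilities and pairs of clients gives at most $(k^2/2)(4/p)^b\le2/p$.

*(b)* Consider the probability that a client is close, as a function of the center. Its mean is $\varphi$, and the eigenvalue bound shows that its variance is at most $\frac14(4/p)^{b'}\le1/p$. Apply Chebyshev's inequality to the center and Hoeffding's inequality to the clients given the center, each with deviation $1/80$. ∎

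**Removing the dependence on the data.** All our instances satisfy $\mathrm{OPT}\le4f$. Call $\psi$ *good* for $D$ if $\mathrm{cost}_D(\psi)\le8\alpha f$. A good map uses at most $8\alpha$ facilities. Among any $k'$ clients, it serves at least half within distance $16\alpha f/k'$.

By Markov's inequality, the output on $D$ is good with probability at least $1/2$. By group privacy, the output on the empty dataset is good for $D$ with probability at least $e^{-\varepsilon N}/2$. Averaging over a random instance, we find a fixed map $\psi$ with

$$\Pr_D[\psi\text{ is good for }D]\ge e^{-\varepsilon N}/2.\tag{9}$$

**Instance I: $\varepsilon k\ge\ln k$.** Use one $(k,b)$-group, with $f=kb$ and $r=16\alpha b$. A good map makes at least $k/2>8\alpha$ clients close, so two of them share a facility. By Lemma 10(a), this has probability at most $2/p$, contradicting (9). Hence (8) holds, and (7) gives

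$$L=O(\alpha b\ln p)=O(\varepsilon\alpha^2).\tag{10}$$

**Instance II: $\varepsilon k<\ln k$.** Let $K=\lceil\sqrt{k\ln k/\varepsilon}\,\rceil\ge k$. Use a $(k,b)$-group and an independent $(K,1)$-group, with $f=K+kb$ and $r=16\alpha f/K$. Here $N=k+K$, and

$$\varepsilon N\le4\sqrt{\varepsilon k\ln k}\le4\ln k.$$

If $\varphi\le1/20$, we apply Lemma 10(b) to the second group, at least half of which must be close for the map to be good. If $\varphi>1/20$, we apply both parts of Lemma 10 to the first group. Outside their failure events, this group uses at least $k/40>8\alpha$ facilities. In either case, the probability of being good is at most

$$6402/p+2e^{-k/3200}<e^{-\varepsilon N}/2,\tag{11}$$

where we used $k\ge10^6$. This contradicts (9), so (8) holds.

Since $\ln k\le\sqrt k$, the assumption $\varepsilon k<\ln k$ implies $\ln k\le2\eta$. Substituting $r=16\alpha(1+kb/K)$ into (8) and using (7), we obtain

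$$L=O\Big(\alpha\ln p+\frac{\alpha k\ln k}{K}\Big)=O\big(\alpha+\sqrt{\varepsilon\eta\alpha^3}\big).\tag{12}$$

**Instance III: $\varepsilon k\le1$.** Let $K=\lfloor1/\varepsilon\rfloor$. Use a $(k,b)$-group and an independent $(K,0)$-group, with $f=kb$ and $r=16\alpha f/K$. Now $\varepsilon N\le2$.

The second group occupies one uniform vertex, which must be close for the map to be good. If $\varphi\le1/20$, this has probability at most $1/20<e^{-2}/2$. If $\varphi>1/20$, the bound (11) applies as before. Both cases contradict (9). Here $p=O(1)$ and $b=O(\eta)$, so (8) gives

$$L=O(\varepsilon\eta\alpha^2+\eta).\tag{13}$$

**Combining the bounds.** One of Instances I and II always applies. By (10) and (12),

$$\alpha=\Omega(\min\{L,A_1,A_2\}).$$

If $\varepsilon L\ge1/\eta$, then $A_2\le L$. Also, $A_1\le A_2$ exactly when $\varepsilon L\ge\eta^2$. In this range the minimum therefore equals $A(n,\varepsilon)$.

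Finally, suppose that $\varepsilon L<1/\eta$, so that $A_3\le1/\varepsilon$. If $\varepsilon k>1$, then $\alpha=\Omega(1/\varepsilon)=\Omega(A_3)$. Otherwise (13) applies. Since $\eta\le1+cL$, its last term can be absorbed into the left side when $c$ is small and $n$ is large. This leaves $\alpha=\Omega(\sqrt{L/(\varepsilon\eta)})=\Omega(A_3)$. ∎
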